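# FUEL OPTIMAL ASTEROID POWERED DESCENT IS NP-HARD, EVEN IN NEARLY UNIFORM NEWTONIAN GRAVITY

Claude

*Autonomous unpublished manuscript*

This paper shows that, unless P = NP, no polynomial time method finds the exact fuel optimal powered descent in the gravity field of a general body. One vehicle, one initial state and one landing site on a non-rotating body are fixed, and only the gravity model varies. The model may be a list of positive point masses, a homogeneous polyhedron, or a spherical harmonic series of unrestricted degree. Its field may be required to be arbitrarily close to uniform within 20 km of the site. Deciding whether 11 m/s of delta-v suffices to land is NP-hard, with the flight time fixed or free. It is also NP-hard to find, to within 50 m, the position at 250 s of a landing that is optimal to a prescribed number of digits. The decision problem stays NP-hard for the trapezoidal transcription with a range bound and a variable number of nodes, where gravity is the only nonconvex term. The fuel gaps are exponentially small, so the results concern exact optimality and the optimal path, and do not concern fuel estimates at engineering accuracy.

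## INTRODUCTION

A lander near an asteroid has to plan its own descent, with an algorithm whose running time and answer can be trusted in advance. For a uniform gravity field, Açıkmeşe and Ploen obtained such an algorithm by relaxing the thrust constraint and solving a second order cone program.[1] Pinson and Lu carried this approach to asteroids, evaluating the nonlinear gravity along the previous iterate of a sequence of cone programs.[2,3] They concluded that the asteroid problem can be made convex without changing its optimum, and they expected a more detailed gravity model to be an easy substitution. The question examined here is whether any method can keep both guarantees of convex optimization, speed and global optimality, for general gravity models.

Earlier work leaves this open. The thrust relaxation extends to a class of nonlinear systems, but the dynamics remain nonconvex.[4] Convergence theorems for sequential convex programming give stationary points.[5,6] Distinct local optima have been observed numerically for transfers around Eros.[7] In uniform gravity, the optimal thrust is known to be maximum-minimum-maximum or maximum-singular-maximum.[8]

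Two lines of work form the background to the proof. Shortest path, minimum time and curvature constrained motion planning are NP-hard in fixed dimension,[9,10,11] by reductions that encode the instance in obstacles. Nonconvex quadratic programming is NP-hard by reductions from SUBSET SUM in which concave penalties force binary choices.[12] Neither applies directly to a descent. The state has seven components, the allowed region is one convex cone, and the cost is prescribed. The only freedom is a potential that must satisfy Laplace's equation and, for a physical body, must come from positive mass below the ground.

This paper shows that this freedom is enough. The initial state is chosen so that many throttle histories tie for the optimum in a uniform field. A weak gravity anomaly breaks the tie by acting as a running cost on the throttle. The main steps are to show that positive masses can produce any small polynomial cost, and that a cost depending only on position can force a sequence of independent binary decisions. The pinpoint landing condition then adds those decisions up.

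The problems and theorems are stated first. The next three sections construct the gravity models, reduce the descent to a throttle problem and encode SUBSET SUM. The discretized problem and the consequences follow.

## ORIGINAL PROBLEM FORMULATION

SI units are used. The body does not rotate, and $r=(x_1,x_2,x_3)$ is measured from the landing site, where the ground normal is $\hat n=(5,0,12)/13$. The vehicle is that of Reference 2, with exit velocity $c=225\times 9.80665$. Problem P1 is to minimize the delta-v $J=c\ln(1400/m(t_f))$, and hence the propellant, subject to

$$\ddot r=T/m+\nabla U(r),\qquad \dot m=-|T|/c, \tag{1}$$

$$20\le |T|\le 80,\qquad m\ge 1000,\qquad \hat n\cdot r\ge |r|\cos 70^\circ, \tag{2}$$

$$r(0)=(3252,0,-60),\quad \dot r(0)=(-11,0,0.2),\quad m(0)=1400,\quad r(t_f)=\dot r(t_f)=0. \tag{3}$$

The flight time is either $t_f=600$ or free. Problem P2 is the usual relaxation, in which a slack $T_m\ge|T|$ replaces $|T|$ in the mass equation and the thrust bounds. A feasible trajectory is called a *landing*, and $J^*$ is the infimum of $J$. Nothing below depends on whether the relaxation is tight.

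Let $\mathcal B$ be the ball $|r|\le R=20000$, and let $g_0=(0,0,-\gamma)$ with $\gamma=1/3000$.

Problem P3 is the transcription of Reference 2, with the glide slope retained and the range bound $r_j\in\mathcal B$ added. Its nodes are $t_j=j\Delta$ with $\Delta=600/N$. The equations $\dot r=v$, $\dot v=a+\nabla U(r)$ and $\dot V=\sigma$ are imposed by the trapezoidal rule, where $V=c\ln(1400/m)$. The cost is $J=V_N$. The thrust constraints are $|a_j|\le\sigma_j$ and

$$L_j(V_j):=\frac{20}{m_j^o}\Big(1+s_j+\frac{s_j^2}{2}\Big)\le\sigma_j\le\frac{80}{m_j^o}(1+s_j), \tag{4}$$

where $m_j^o=1400-20t_j/c$ and $s_j=V_j/c-\ln(1400/m_j^o)$. When $\nabla U$ is constant or affine, Problem P3 is a second order cone program.

Three types of gravity model are considered, each given by rational data:

1. Finitely many positive point masses in the half-space $\hat n\cdot r<0$.
2. A connected homogeneous polyhedron[13] in $\hat n\cdot r\le0$, with the site inside a face. The product $G\varrho$ of the gravitational constant and the density is any fixed positive rational.
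3. A finite exterior spherical harmonic series about the point $-8R\hat n$, with any fixed rational gravitational parameter $\mu>0$.

SUBSET SUM asks whether some of a list of positive integers add up to a given target. It is NP-complete.[14]

**Theorem 1:** Fix a type of gravity model and $\tau>0$. A polynomial time algorithm turns any instance of SUBSET SUM into a rational $\beta>0$ and a model of that type with $|\nabla U-g_0|\le\tau$ on $\mathcal B$, such that the following hold for Problems P1 and P2, with fixed or free flight time.

(a) If the instance is solvable, then $J^*\le 11-\beta$, and every landing with $J\le J^*+\beta$ has $x_1(250)>1135$.

(b) Otherwise $11+\beta\le J^*<12$, and every landing with $J\le J^*+\beta$ has $x_1(250)<1020$.

**Theorem 2:** Under the same conditions, a polynomial time algorithm produces such a model, a polynomially bounded $N$ and a rational $\beta>0$ for which Problem P3 is feasible. Its optimal value is at most $11-\beta$ if the instance is solvable and at least $11+\beta$ otherwise.

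Throughout, $C$ and the constants in $O(\cdot)$ are independent of the instance. Polynomials are given by their full lists of coefficients. A real number is *computable* if $k$ bits of it can be found in time polynomial in $k$ and the input length.

## CONSTRUCTION OF THE GRAVITY MODELS

The first step is an effective Runge-type approximation theorem[15] with positive masses. Obtaining positive weights by duality from a norming set is an idea from quadrature theory.[16] The standard facts used about harmonic functions are in Reference 17.

**Proposition 1:** Let $H$ be a harmonic polynomial with rational coefficients and let $\varepsilon\in(0,1)$ be rational. For each type, a rational $\eta\in(0,\varepsilon]$ and a model can be found in polynomial time such that

$$|\nabla U-g_0-\eta\nabla H|\le\varepsilon\eta\quad\text{on }\mathcal B. \tag{5}$$

**Proof:** Assume $H(0)=0$. Let $d=\deg H$, and let $D\ge\max(d,2)$ be an even integer chosen below. Let $\mathcal H$ be the space of harmonic polynomials of degree at most $D$ that vanish at $0$. Give it the maximum norm on the closed unit ball $\mathcal K$ centered at $-\hat n$. Kellogg's inequality states that $|\nabla P|\le D^2\|P\|$ on $\mathcal K$ for every polynomial of degree at most $D$.[18]

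*A positive quadrature.* Put $\delta=2^{-17}D^{-14}$. Let $q_1,\dots,q_I$ be the points of the grid $(\delta/4)\mathbb Z^3$ within $1-\delta/4$ of $-\hat n$. Every point of $\mathcal K$ is within $\delta$ of one of them. The first claim is that, for $P\in\mathcal H$,

$$P(q_j)\ge0\ \text{for all } j\quad\Longrightarrow\quad-\partial_3P(0)\ge\frac{\|P\|}{256D^4}. \tag{6}$$

Normalize $\|P\|=1$. Then $u=P+\delta D^2$ is nonnegative on $\mathcal K$, and $\max P=1$. Hence $u\ge1/2$ at some point at least $1/(2D^2)$ from the boundary. Harnack's inequality at distance $\rho$ from the center reads

$$\frac{1-\rho}{(1+\rho)^2}\,u(-\hat n)\le u\le\frac{1+\rho}{(1-\rho)^2}\,u(-\hat n).$$

It gives $u(-\hat n)\ge1/(16D^4)$. For $0<s\le1$ the point $-se_3$ has $1-\rho\ge s/2$, so $u(-se_3)\ge s/(128D^4)$. Taylor's formula and $|\partial_3^2P|\le D^4$ then give

$$-\partial_3P(0)\ge\frac1{128D^4}-\frac{\delta D^2}{s}-\frac{sD^4}{2}.$$

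The choice $s=2^{-8}D^{-8}$ proves Eq. (6).

Let $\nu_*=1/(256D^4I)$. Apply Farkas' lemma to the functional $-\partial_3P(0)-\nu_*\sum_jP(q_j)$. By Eq. (6) there are weights $\nu_j^o\ge\nu_*$ with

$$\sum_j\nu_j^oP(q_j)=-\partial_3P(0)\qquad(P\in\mathcal H). \tag{7}$$

Linear programming finds rational weights in time polynomial in $D$.[19] Since $|q|^2\le-2\hat n\cdot q$ on $\mathcal K$, the choice $P=-\hat n\cdot q$ gives $\sum\nu_j^o|q_j|^2\le2$. Thus $\nu_j^o\le D^C$.

Write $A\nu$ for the functional $P\mapsto\sum\nu_jP(q_j)$. Because $\max_j|P(q_j)|\ge\|P\|/2$, the map $A$ is onto the dual of $\mathcal H$. Its least squares right inverse $A^+$ is rational and has norm at most 2, with the Euclidean norm on the weights.

*Point masses and polyhedra.* Set $r=Lx$, and measure the potential in units of $\gamma L$. The target potential becomes $-x_3+\tilde H$, where $\tilde H(x)=\eta H(Lx)/(\gamma L)$.

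The inversion $q=p/|p|^2$ maps the half-space $\hat n\cdot p\le-1/2$ into $\mathcal K$. For $|x|\le1/4$,

$$\frac1{|x-p|}=|q|\sum_{l\ge0}Z_l(x,q),\qquad |Z_l(x,q)|\le|x|^l|q|^l, \tag{8}$$

where the Legendre term $Z_l$ is harmonic and homogeneous of degree $l$ in each variable. A mass distribution $\mathfrak m$ in this half-space therefore acts through the functional $\mathcal L_{\mathfrak m}P=\int|q|P(q)\,d\mathfrak m(p)$.

For $F\in\mathcal H$, let $\mathcal L_FP=\sum_l(2l+1)\langle F_lP_l\rangle$. Here subscripts denote homogeneous parts and brackets denote the mean over the unit sphere. Then $\mathcal L_FZ_l(x,\cdot)=F_l(x)$ and $\mathcal L_{-x_3}P=-\partial_3P(0)$. So the potential of $\mathfrak m$ matches the target in degrees 1 through $D$ whenever

$$\mathcal L_{\mathfrak m}=A\nu^o+\mathcal L_{\tilde H}. \tag{9}$$

Repeated use of Kellogg's inequality gives $|P_l|\le D^{2l}\|P\|$ on the unit sphere. Hence $\|\mathcal L_{\tilde H}\|\le\eta M_H(LD^2)^d$, where $\log M_H$ is polynomial in the length of $H$.

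Place the scaled mass $\nu_j/|q_j|$ at $p_j=q_j/|q_j|^2$, either as a point or as a cube of density $\varrho$. Align the cubes with $\hat n$ and $e_2$. The scaled side of cube $j$ is $(\gamma\nu_j/(G\varrho L|q_j|))^{1/3}$, which is at most $D^CL^{-1/3}$ on the ball $|\nu-\nu^o|\le\nu_*/2$. The $p_j$ are at least $\delta/32$ from each other and from the plane $\hat n\cdot p=-1/2$. For large $L$ the cubes are therefore disjoint and lie in the half-space.

Write $\mathcal L_{\mathfrak m}=A\nu+E(\nu)$. For points, $E=0$. For cubes, the gradient of $|q|P(q)$ with respect to $p$ is at most $CD^2\|P\|$, so both $E$ and its Lipschitz constant are at most $D^CL^{-1/3}$.

Take $L$ to be $8R$ times a sufficiently large fixed power of $D$, and take $\eta=2^{-D/2}$. A polynomially large $D$ then gives $\eta\le\varepsilon$ and $\|\mathcal L_{\tilde H}\|\le\nu_*/8$. The map

$$\nu\mapsto\nu^o+A^+\big(\mathcal L_{\tilde H}-E(\nu)\big)$$

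sends the ball into itself and contracts by a factor of at most $1/2$. Its fixed point is positive and solves Eq. (9). It is computable, since the integrals over the small cubes are given by geometrically convergent Taylor series.

Testing Eq. (9) on $-\hat n\cdot q$ gives $\int|q|^3d\mathfrak m\le3$. Since $|q|\le2$, Eq. (8) bounds the terms of degree above $D$ by $2^{-D}$ on $|x|\le1/4$. Their gradient is at most $C2^{-D}$ on $|x|\le1/8$, which contains $\mathcal B$. For polynomially large $D$ the error in Eq. (5) is thus below $\varepsilon\eta/2$.

Finally, round the data to rationals. For the polyhedron, also add a thin plate whose top lies in the ground plane, and join every cube to it by a thin post. Matter of volume $v$ attracts with at most $CG\varrho v^{1/3}$ at any point. Polynomially many bits therefore keep these changes below $\varepsilon\eta/2$.

*Spherical harmonics.* Take $\eta=\varepsilon$ and $x=\hat n+r/(8R)$, so that $\mathcal B$ is $|x-\hat n|\le1/8$. Let $U^*$ be the target potential, and put $\mu'=\mu/(8R)$. Linear algebra gives a harmonic polynomial $F_0$ with $\hat n\cdot\nabla F_0=U^*$. The function

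$$F=F_0-\mu'\ln\frac{|x|+\hat n\cdot x}{2}$$

is harmonic on $|x-\hat n|\le1/2$, and $\hat n\cdot\nabla F=U^*-\mu'/|x|$.

Its Kelvin transform $F(x/|x|^2)/|x|$ is harmonic on $|x-\hat n|\le1/3$. The Taylor polynomials of this transform at $\hat n$ are harmonic and rational, and they converge geometrically on $|x-\hat n|\le1/4$. Their Kelvin transforms $F_D$ are finite exterior series that converge geometrically to $F$ on $|x-\hat n|\le1/5$. By interior derivative estimates, $U=\mu'/|x|+\hat n\cdot\nabla F_D$ satisfies Eq. (5) for polynomially large $D$. ∎

## REDUCTION TO A THROTTLE PROBLEM

A *throttle history* is a Lipschitz function $w$ on $[0,600]$ with $w(0)=0$ and $0\le\dot w\le1$. It represents the thrust magnitude $20+60\dot w$. Define

$$m(t,w)=1400-\frac{20t+60w}{c},\qquad \mathcal V(t,w)=c\ln\frac{1400}{m(t,w)}. \tag{10}$$

Then $\partial_w\mathcal V=60/m\in[0.0428,0.044]$. Put $V(t)=\mathcal V(t,w(t))$ and $y(t)=\int_0^tV$. Thrusting along $e_1$ in the field $g_0$ produces the path

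$$r_w(t)=\big(3252-11t+y(t),\ 0,\ -\gamma(600-t)^2/2\big). \tag{11}$$

This path lands at $t=600$ exactly when

$$\operatorname{miss}(w):=|V(600)-11|+|y(600)-3348|=0.$$

All such landings cost 11. The coordinate $x_3$ does not depend on $w$, so it serves as a clock.

For a polynomial $\psi(x_1,x_3)$, let $\Psi(w)=\int_0^{600}\psi(r_w(t))\,dt$. The throttle history of a landing is defined by $\dot w=(T_m-20)/60$, with $T_m=|T|$ in Problem P1. It is continued by $\dot w=0$ if $t_f<600$.

**Proposition 2:** Given a rational polynomial $\psi$ and a rational $\xi\in(0,1)$, one can find in polynomial time a rational $\eta>0$ and a model with $|\nabla U-g_0|\le\tau$ on $\mathcal B$ that have the following properties.

(i) If $\operatorname{miss}(w)=0$, then Problem P1 has a landing with $t_f=600$ and $J\le11+\eta(\Psi(w)+\xi)<12$, whose throttle history is within $\xi$ of $w$.

(ii) If a landing of Problem P2, with any $t_f$, has $J\le11+\eta$, then its throttle history $w$ satisfies

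$$\operatorname{miss}(w)\le\xi,\qquad |r(250)-r_w(250)|\le\xi,\qquad J\ge11+\eta(\Psi(w)-\xi).$$

**Proof:** Let $f=-\int_0^{x_1}\psi\,dx_1$ and

$$H=\sum_{k\ge0}\frac{(-1)^kx_2^{2k}}{(2k)!}(\partial_1^2+\partial_3^2)^kf.$$

This is a harmonic polynomial with $\partial_1H=-\psi$ on $x_2=0$. Compute $M\ge1$, of polynomial bit length, such that $M-1$ bounds the gradient and Hessian of $H$ on $\mathcal B$.

Choose $\varepsilon$ so that $\delta=\sqrt{M\varepsilon}$ satisfies $CM\delta\le\min(\xi,\tau,\gamma)$ for a sufficiently large $C$. Apply Proposition 1 and write $\nabla U=g_0+\eta h$. On $\mathcal B$ this gives $|h-\nabla H|\le\delta$ and $|h|\le M$, with $\eta M\le\delta^2$.

For (ii), let $a=T/m$ and $\sigma=T_m/m$, so that $J=\int\sigma\le12$. Since $\sigma\ge1/70$, the flight lasts at most 840 s. Follow it backward from touchdown. While it is in $\mathcal B$ its speed is at most $12+2\gamma\cdot840<13$, so it never leaves $\mathcal B$.

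The first component of Eq. (1) gives $\int(a_1+\eta h_1)=11$. Therefore

$$J=11-\eta\int h_1\,dt+\int(\sigma-a_1)\,dt. \tag{12}$$

The last integrand is nonnegative, and its integral is $O(\delta^2)$. Since $a_2^2+a_3^2\le2\sigma(\sigma-a_1)$, the Cauchy–Schwarz inequality gives $\int|(a_2,a_3)|=O(\delta)$. Consequently, uniformly in $t$,

$$\dot r(t)=\Big(-11+\int_0^t\sigma,\ 0,\ 0.2-\gamma t\Big)+O(\delta).$$

At touchdown the third component gives $t_f=600+O(\delta)$. On their common time interval, $r$ and $\dot r$ are within $O(\delta)$ of $r_w$ and $\dot r_w$. It follows that $\operatorname{miss}(w)=O(\delta)$ and $-\int h_1=\Psi(w)+O(M\delta)$. Eq. (12) now proves (ii).

For (i), define a reference profile by

$$V^o(0)=0,\qquad \dot V^o=\frac{11}{600}+\frac{300-t}{375000}\in[0.0175,0.0192]. \tag{13}$$

It has $V^o(600)=11$ and $\int V^o=3348$. Let $V_\delta=(1-\delta)V+\delta V^o$. With $m=m(t,w(t))\in[1393,1400]$, the thrust belonging to $V_\delta$ is

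$$e^{\delta(V-V^o)/c}\big[(1-\delta)m\dot V+\delta m\dot V^o\big].$$

Here $m\dot V^o\in[24,27]$ and $|V-V^o|/c<0.005$, so this thrust lies in $[20+3\delta,\,80-3\delta]$.

Fly the path of Eq. (11), with $V_\delta$ in place of $V$, by applying $a=\dot V_\delta e_1-\eta h$. The boundary conditions hold exactly. The correction changes the thrust magnitude by $O(\delta^2)$, so the thrust bounds hold. Also $x_1\ge(600-t)^2/140$, which gives $|x_3|\le0.024x_1$ and hence the glide slope constraint.

Finally, $|a|=\dot V_\delta-\eta h_1+O(\eta^2M^2)$. Integration gives $J=11+\eta(\Psi(w)+O(M\delta))$, and the throttle history is $w+O(\delta)$. ∎

## ENCODING SUBSET SUM IN THE THROTTLE

The instance may be assumed to have $n\ge100$ items $z_1,\dots,z_n\in[z_0,1.1z_0]$ and a target $0<z\le nz_0$. To arrange this, pad the given list with zeros to a length $k\ge50$. Let $z_0$ be ten times the total of the items and the target. Add $z_0$ to each item, append $k$ copies of $z_0$, and add $kz_0$ to the target.

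### Pulse patterns

Define $w_f$ by $\mathcal V(600,w_f)=11$. Then $56.02<w_f<56.04$. Put

$$\ell_{-1}=\ell_0=25,\qquad \ell_1=\dots=\ell_n=\ell=(w_f-50)/n,\qquad W_k=\sum_{i<k}\ell_i.$$

*Cell* $k$, for $-1\le k\le n$, is the time interval of length $10\ell_k$ starting at $10W_k$. The cells fill $[0,t_c]$, where $t_c=10w_f$. Below, $\|\cdot\|$ is the maximum norm on this interval, and $\Lambda\ge1$ denotes quantities bounded by a fixed polynomial in $n$.

A *pulse* starting at time $p$ in cell $k$ is the function

$$w_p(t)=W_k+\min\big(\max(t-p,0),\ell_k\big).$$

It is a burst of maximum thrust with minimum thrust on both sides. The *late* pulse starts $7\ell_k$ into the cell. The *early* pulse starts at an adjustable time between $1.5\ell_k$ and $2.5\ell_k$ into it.

A *pattern* $b\in\{0,1\}^{n+2}$ defines the history $w^b$ that fires early in cell $k$ if $b_k=1$, fires late otherwise, and equals $w_f$ after $t_c$. Every pattern has $V(600)=11$.

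Advancing a pulse increases $y(600)$ at the rate $\int_p^{p+\ell_k}60/m\,dt\in[0.0428,0.0431]\,\ell_k$, independently of the other cells. The gain $d_k$ from firing early can therefore be given any value in $[0.195,0.235]\,\ell_k^2$. The starting time is computable by bisection.

Let $Y$ be the value of $y(600)$ when every pulse is late. For that history,

$$\int_0^{600}w\,dt=14375+n\ell(100-5n\ell-2.5\ell),\qquad \int_0^{600}\frac{20t+60w}{1400}\,dt\in[3205.4,3205.6].$$

Since $0\le V-(20t+60w)/1400\le V^2/(2c)$, it follows that $Y\in[3205,3223]$. Set

$$\lambda=0.2\ell^2/z_0,\qquad d_k=\lambda z_k\ \ (k\ge1),\qquad d_0=3348-Y,\qquad d_{-1}=d_0-\lambda z.$$

Both $\lambda z$ and $\lambda\sum_{k\ge1}z_k$ are below $0.1$, and $d_0\in[125,143]$. All these gains are thus attainable. Pattern $b$ ends with

$$y(600)-3348=b_{-1}d_{-1}+(b_0-1)d_0+\lambda\sum_{k\ge1}b_kz_k. \tag{14}$$

This vanishes in exactly two cases:

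- the *default pattern*, which has $b_0=1$ and all other bits zero;
- the *solution patterns*, which have $b_{-1}=1$, $b_0=0$ and $\sum_{k\ge1}b_kz_k=z$.

Every other pattern misses by at least $\lambda$.

The same integration up to $t=250$ gives $x_1(250)\in[1015,1017]$ when $b_{-1}=0$. When $b_{-1}=1$ the value is larger by $d_{-1}>124$.

### A running cost that enforces the patterns

**Proposition 3:** For each rational $\zeta\in(0,1/2]$, a rational polynomial $\psi$ can be found in polynomial time such that every pattern satisfies

$$\Psi(w^b)\le\zeta(b_0-\tfrac12)+0.01\zeta, \tag{15}$$

and every throttle history $w$ has a pattern $b$ with

$$\Psi(w)\ge\zeta(b_0-\tfrac12)+\|w-w^b\|^3/\Lambda-0.03\zeta. \tag{16}$$

The bound $\Lambda$ does not depend on $\zeta$.

**Proof:** The cost has three parts. *Pins* fix $w$ at the cell ends, *forks* allow two values at the cell midpoints, and a third part places the pulses.

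Let $e_P$ be the largest distance of $w$ from $W_k+\ell_k$ at the end of a cell $k$. Let $e_F$ be its largest distance from $\{W_k,W_k+\ell_k\}$ at the midpoint of a cell $k$. Choose $b$ according to the nearer value at each midpoint.

All cutoff functions below take values in $[0,1]$. They are products of translated, reflected and rescaled copies of one smooth step, equal to $e^{-1/s}/(e^{-1/s}+e^{-1/(1-s)})$ for $0<s<1$.

*Pins and forks.* Let $f(V)=e^{V/c}/70$. Then $\dot V\ge f(V)$, with equality at minimum thrust, and $0<f''<10^{-8}$ on the range of $V$.

At a cell end or midpoint $t_*>0$, take a cutoff $A$ that equals 1 for $|t-t_*|\le\ell/2$ and vanishes for $|t-t_*|\ge\ell$. Every $w^b$ is constant on its support. Because $(e^{\kappa y})''=\kappa e^{\kappa y}(\dot V+\kappa V^2)$, integration by parts gives, for smooth $\alpha_0(t)$ and $\alpha_1(t)$,

$$\int Ae^{\kappa y}\big[\dot V+\kappa V^2-\alpha_1V-\alpha_0\big]dt=\int e^{\kappa y}\Big[\frac{A''+(A\alpha_1)'}{\kappa}-A\alpha_0\Big]dt. \tag{17}$$

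The right side depends only on time and position. The bracket on the left tests velocity and ignores the displacement accumulated so far.

For a pin, take $\kappa=10^{-3}$. Let $\alpha_1V+\alpha_0$ be the tangent to $f(V)+\kappa V^2$ at $V^+=\mathcal V(t,W_k+\ell_k)$. The left bracket is then at least $\kappa(V-V^+)^2$.

For a fork, take $\kappa=-10^{-3}$. Use the secant through $V^-=\mathcal V(t,W_k)$ and $V^+$. The bracket is then at least $\vartheta(V-V^-)(V^+-V)$ for some $\vartheta\in[|\kappa|/2,|\kappa|]$. By monotonicity, $W_k-e_P\le w\le W_k+\ell_k+e_P$ throughout the cell. So the bracket is at least

$$\operatorname{dist}\big(w(t),\{W_k,W_k+\ell_k\}\big)/\Lambda-Ce_P.$$

Let $\mathcal P$ and $\mathcal F$ be the sums of Eq. (17) over the pins and the forks. Both vanish at every pattern. Since $w$ is 1-Lipschitz and $1/C\le e^{\kappa y}\le C$,

$$\mathcal P(w)\ge e_P^3/\Lambda,\qquad \mathcal F(w)\ge e_F^3/\Lambda-\Lambda e_P. \tag{18}$$

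*Placing the pulses.* Consider one half of cell $k$, and let $p_*$ be the start of its designated pulse. Let $\bar t$ be the mean of $t$ over that pulse, weighted by $1/m$. Take a cutoff $B$ that vanishes outside the half cell and equals 1 inside it, except within $\ell_k/2$ of its ends. Then $B=1$ on $[\bar t-\ell_k,\bar t+\ell_k]$. Put

$$S(w)=\int B(t)(\bar t-t)\,\mathcal V(t,w(t))\,dt.$$

For $p\in[\bar t-\ell_k,\bar t]$,

$$\frac{d}{dp}S(w_p)=\int_0^{\ell_k}\frac{60\,(p+u-\bar t)}{m(p+u,W_k+u)}\,du.$$

This vanishes at $p_*$, and its derivative is at least $0.04\ell_k$. Hence $S(w_p)-S(w_{p_*})\ge0.02\,|p-p_*|^3$.

Now let $w$ rise from $W_k$ to $W_k+\ell_k$ across the half cell. Choose $p\in[\bar t-\ell_k,\bar t]$ with $w_p(\bar t)=w(\bar t)$. Then $w\ge w_p$ before $\bar t$ and $w\le w_p$ after it, so

$$S(w)-S(w_p)\ge0.04\int B\,|t-\bar t|\,|w-w_p|\,dt.$$

Before $\bar t$, the difference $w-w_p$ has its maximum $e$ at $t=p$. On $[p,p+e]$, both $w-w_p$ and $\bar t-t$ are at least $e-(t-p)$. The integral is therefore at least $e^3/3$. The other side is symmetric. Combining these estimates, with the maximum taken over the half cell,

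$$S(w)-S(w_{p_*})\ge\max|w-w_{p_*}|^3/C. \tag{19}$$

When its pulse is not used, a pattern is constant on the half cell. The constant is $W_k$ in the first half and $W_k+\ell_k$ in the second. Let $S_0$ be the corresponding value of $S$. Comparison with $p=\bar t$ in the first case, and with $p=\bar t-\ell_k$ in the second, gives $0.01\ell_k^3\le S_0-S(w_{p_*})\le C$.

Replace $S$ by $(S-S_0)/(S_0-S(w_{p_*}))$, which is $-1$ on the pulse and $0$ on the constant. In the first half of cell 0, multiply it also by $1-\zeta$. Let $\mathcal S$ be $n+2$ plus the sum over all half cells. Then $\mathcal S(w^b)=\zeta b_0$, and $\mathcal S$ is $\Lambda$-Lipschitz.

For a general $w$, consider a half cell $[t',t'']$ on which $w^b$ has end values $W'$ and $W''$. Clamp $w$ between $\max(W',W''-t''+t)$ and $\min(W'',W'+t-t')$. This keeps the slope in $[0,1]$, produces the end values of $w^b$, and moves $w$ by at most $e_P+e_F$. Applying Eq. (19) to the result gives

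$$\mathcal S(w)\ge\zeta b_0+\|w-w^b\|^3/\Lambda-\Lambda(e_P+e_F). \tag{20}$$

*Combining the parts.* Use one $\Lambda$ in Eqs. (18) and (20). Put

$$\delta_F=\frac{\zeta}{100\Lambda},\quad K_F=\frac{\Lambda^2}{\delta_F^2},\quad \delta_P=\frac{\delta_F}{K_F+1},\quad K_P=\frac{(K_F+1)\Lambda^2}{\delta_P^2},$$

and $\Phi=K_P\mathcal P+K_F\mathcal F+\mathcal S-\zeta/2$. Then $\Phi(w^b)=\zeta(b_0-\frac12)$. The inequality $e\le\delta+e^3/\delta^2$, used once with $(e_F,\delta_F)$ and once with $(e_P,\delta_P)$, gives

$$\Phi(w)\ge\zeta(b_0-\tfrac12)+\|w-w^b\|^3/\Lambda-0.02\zeta.$$

*Passing to a polynomial.* By Eq. (17) and one integration by parts in $S$, the functional $\Phi$ is the time integral of

$$f_+(t)e^{y/1000}+f_-(t)e^{-y/1000}+f_1(t)y+\text{constant}.$$

The coefficient functions are smooth on $\mathbb R$ and supported in $[0,561]$. Substitute $t=600-\sqrt{-6000x_3}$ and $y=x_1-3252+11t$. The supports lie in $-60\le x_3\le-1/4$, where this substitution is analytic. Apart from the constant, the integrand becomes a sum of four products of a computable function $F(x_3)$, extended by zero, with $1$, $x_1$ or $e^{\pm x_1/1000}$.

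The smooth step is of Gevrey class 2. This class is preserved by products, differentiation and analytic substitution.[20] All rescalings are by factors of at most $\Lambda$. Up to constant multipliers of polynomial bit length, the remaining factors are analytic and bounded on a fixed complex neighborhood. After $[-R,R]$ is scaled to $[-1,1]$, it follows that

$$|F^{(k)}|\le M\Lambda^k(k!)^2\qquad(k\ge0),$$

with $\log M$ polynomial in the input length.

If $F^{(k)}$ has total variation $v$, the Chebyshev interpolant of degree $d>k$ has error at most $4v/(\pi k(d-k)^k)$ (Reference 21, Theorem 7.2). For $d\ge k+2\Lambda(k+1)^2$ this is at most $3M\Lambda2^{-k}$. Interpolate each $F$, truncate the exponential series, and round the coefficients. In polynomial time this gives a $\psi$ within $\zeta/60000$ of the integrand on $[-R,R]^2$. Then $|\Psi-\Phi|\le0.01\zeta$, which proves Eqs. (15) and (16). ∎

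**Proof of Theorem 1:** Choose $\zeta$ of polynomial bit length with $2\Lambda\zeta\le(\lambda/100)^3$. Apply Proposition 3, then Proposition 2 with $\xi=\zeta/100$. Set $\beta=\eta\zeta/4$.

The default pattern and Proposition 2(i) give $J^*\le11+0.52\eta\zeta<12$. If the instance is solvable, a solution pattern gives $J^*\le11-0.48\eta\zeta$. These landings are feasible in all four versions of the problem.

Take any landing with $J\le11+\eta\zeta$. This includes every landing with $J\le J^*+\beta$. Proposition 2(ii) and Eq. (16) give a pattern $b$ with

$$\frac{J-11}{\eta}\ge\zeta(b_0-\tfrac12)+\frac{\|w-w^b\|^3}{\Lambda}-0.04\zeta. \tag{21}$$

Therefore $\|w-w^b\|\le\lambda/100$. The same bound holds after $t_c$, because $w$ is monotone and $|w(600)-w_f|\le25\xi$. It follows that

$$\operatorname{miss}(w^b)\le\xi+600\cdot0.044\cdot\lambda/100<\lambda.$$

By Eq. (14), $b$ is the default pattern or a solution pattern.

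If the instance is unsolvable, $b$ is the default pattern. Eq. (21) then gives $J\ge11+0.46\eta\zeta$, and $b_{-1}=0$.

If the instance is solvable and $J\le J^*+\beta$, then $J<11$. Eq. (21) forces $b_0=0$, and hence $b_{-1}=1$.

In both cases $x_1(250)$ is within 1 m of its value for the pattern. This proves (a) and (b). ∎

## DISCRETIZATION

The polynomial time guarantee for cone programming applies to a transcription, so Problem P3 needs its own proof.

**Proof of Theorem 2:** Take $N=6000n$, so that $\Delta=1/(10n)$. For $V\in[-1,13]$, Eq. (4) gives

$$0.0142\le L_j\le0.0145,\qquad 0<L_j'<10^{-5},\qquad 0<L_j''<10^{-8},$$

and the upper bound on $\sigma_j$ exceeds $0.0567$.

A discrete throttle history is a sequence $\sigma_j$ that satisfies Eq. (4) and has $V_N\le12$. Here $V$ and $y$ are its first and second trapezoidal sums. Adding an affine function smaller than $10^{-3}$ to the samples of $\dot V^o$ gives a history $\sigma^o$ with zero miss and values in $[0.016,0.021]$.

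*Transfer.* The cost and miss estimates of Proposition 2 hold with trapezoidal sums in place of integrals. In (ii), the range bound keeps the nodes in $\mathcal B$. The rest of that argument uses only that the rule has positive weights and is exact for affine functions.

In (i), mix the history with $\sigma^o$ using the weight $\delta$. Since Eq. (4) is convex, the mixture has slack at least $\delta/1000$. Subtracting $\eta h(r_j)$ from the acceleration and setting $\sigma_j=|a_j|$ uses only $O(\delta^2)$ of this slack. The glide slope and cost estimates are unchanged. In particular, Problem P3 is feasible.

*Patterns.* Let $E_j=\sigma_j-L_j(V_j)\ge0$ be the excess thrust. Then

$$V_{j+1}-\tfrac\Delta2L_{j+1}(V_{j+1})=V_j+\tfrac\Delta2L_j(V_j)+\tfrac\Delta2(E_j+E_{j+1}). \tag{22}$$

Thus $V_{j+1}$ increases with $V_j$, $E_j$ and $E_{j+1}$. With the excesses fixed, the derivative of one $V_j$ with respect to another less than a second away is within $10^{-4}$ of 1.

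Let $j_0=N-1-8n$, which lies in the last second. Put pins at the nodes $j_0+8k$ for $0\le k\le n$, and put forks halfway between them. The nodes two steps before and after a fork are its *early* and *late* nodes.

Define the pin values $X_k$ backward. The value $X_n$ leads to $V_N=11$ with zero excess. Given $X_k$, let $X_{k-1}$ be $u$ less than the value that leads to $X_k$ with zero excess, where $0\le u\le0.04\Delta$. A single excess of at most $0.041$, at either the early or the late node, then restores $X_k$. It is admissible.

The early and late sequences $V$ differ at five nodes. By Eq. (22), the derivatives of these differences with respect to $u$ are within $0.01$ of $\frac12,1,1,1,\frac12$. The gain $d(u)$ in $y_N$ therefore has $d(0)=0$ and $3\Delta\le d'\le5\Delta$.

Set $\lambda=\Delta^2/(10z_0)$ and choose $u$ with $d(u)=\lambda z_k$. The two values $V^-<V^+$ at the fork then differ by at least $\Delta/60$. Each backward step has a bounded Lipschitz constant, so all these numbers are computable.

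Choose $y_*$ so that starting from $y_{j_0}=y_*$ and always firing late gives $y_N=3348-\lambda z$. Pattern $b\in\{0,1\}^n$ then ends at

$$y_N^b=3348+\lambda\Big(\sum_kb_kz_k-z\Big). \tag{23}$$

The state $(X_0,y_*)$ can be reached with $E_{j_0-1}=E_{j_0}=0$. Indeed, the profile of Eq. (13) misses each coordinate by less than $0.1$, and an affine correction smaller than $10^{-3}$ on the earlier nodes removes both errors. Every pattern is thus realized by a history.

*Pins and forks.* At a pin or fork $j$, let $D_+(V_j)$ and $D_-(V_j)$ be the values of $y_{j+1}-y_j$ and $y_j-y_{j-1}$ when $E_{j-1}=E_j=E_{j+1}=0$. Eq. (22) gives $D_\pm'\in[0.99\Delta,1.01\Delta]$ and $|D_\pm''|\le10^{-8}\Delta^2$. For $\kappa=\pm10^{-3}$ and $\alpha\in[\frac12,2]$, the function

$$g(V)=\alpha e^{\kappa D_+(V)}+e^{-\kappa D_-(V)}$$

therefore satisfies $\Delta^2/C\le g''\le C\Delta^2$.

At a pin, take $\kappa>0$, choose $\alpha$ so that $g'(X_k)=0$, and put $\alpha'=g(X_k)$. At a fork, take $\kappa<0$, choose $\alpha$ so that $g(V^-)=g(V^+)$, and let $\alpha'$ be this common value. In both cases the bounds on $D_\pm'$ place $\alpha$ in $[\frac12,2]$.

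Excess thrust raises $y_{j+1}-y_j$ above $D_+(V_j)$ by at least $\Delta^2(E_j+E_{j+1})/5$. It lowers $y_j-y_{j-1}$ below $D_-(V_j)$ by at least $\Delta^2(E_{j-1}+E_j)/5$. Hence

$$\frac{\alpha e^{\kappa y_{j+1}}+e^{\kappa y_{j-1}}-\alpha'e^{\kappa y_j}}{\kappa}\ge e^{\kappa y_j}\Big[\frac{g(V_j)-\alpha'}{\kappa}+\frac{\Delta^2}{C}(E_{j-1}+E_j+E_{j+1})\Big]. \tag{24}$$

Let $\mathcal P$ be $(y_{j_0}-y_*)^2$ plus the sum of the left side over the pins. Let $\mathcal F$ be its sum over the forks. Both vanish at every pattern.

Let $e_P$ be the largest of $|y_{j_0}-y_*|$, the errors $|V_j-X_k|$ at the pins, and the excesses at the pins and their neighbors. Let $e_F$ be the largest of the distances from $V_j$ to $\{V^-,V^+\}$ at the forks and the excesses at the forks and their neighbors. Monotonicity in Eq. (22) confines each fork value to $[V^--2e_P,V^++2e_P]$. Eq. (24) then gives

$$\mathcal P\ge e_P^2/\Lambda,\qquad \mathcal F\ge e_F/\Lambda-\Lambda e_P.$$

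Choose $b$ by the nearer value at each fork. At the pins, the forks and their neighbors, $V$ is within $C(e_P+e_F)$ of its value for $b$. The same holds at the early and late nodes, because

$$2V_j=V_{j-1}+V_{j+1}+\tfrac\Delta2(\sigma_{j-1}-\sigma_{j+1}).$$

So $|y_N-y_N^b|\le C_1(e_P+e_F)$ for a constant $C_1\ge1$.

*The gap.* Put $\zeta=\lambda/(2C_1\Lambda)$, $K=10\Lambda(\Lambda+1)^2/\zeta$ and $\Phi=K\mathcal P+\mathcal F-\zeta/2$. Then

$$\Phi\ge(e_P+e_F)/\Lambda-0.6\zeta.$$

A solvable instance has a history with zero miss and $\Phi=-\zeta/2$. For an unsolvable instance, Eq. (23) shows that every history with miss at most $\lambda/2$ has $e_P+e_F\ge\lambda/(2C_1)$, and hence $\Phi\ge0.4\zeta$.

The functional $\Phi$ is a sum of functions of the individual $y_j$. Approximate these by rational Taylor polynomials in $x_1$ and divide by the trapezoidal weights. Then interpolate in the distinct rational heights $x_3=-\gamma(600-t_j)^2/2$. In polynomial time this gives a $\psi$ whose trapezoidal sum is within $\zeta/100$ of $\Phi$. The discrete form of Proposition 2, with $\xi=\zeta/100$, proves the theorem with $\beta=\eta\zeta/4$. ∎

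## ANALYSIS AND RESULTS

**Corollary 1:** For each of the three model types, the following tasks are NP-hard, even when $|\nabla U-g_0|\le\tau$ on $\mathcal B$.

(a) Decide whether Problem P1, P2 or P3 has a landing with $J\le11$. For P3, the number $N$ is part of the input and may be written in unary.

(b) Given a tolerance $\beta$ in binary, find a number within 50 m of $x_1(250)$ for some landing of P1 or P2 with $J\le J^*+\beta$.

**Proof:** Part (a) follows from Theorems 1 and 2. In (b), the answer exceeds 1085 for a solvable instance and is below 1070 otherwise. ∎

Unless P = NP, no polynomial time procedure finds the optimal value of Problem P3 to a prescribed number of bits for every model. This covers a single convex reformulation that can be built and solved in polynomial time. It also covers any successive solution method that solves polynomially many such programs, whatever its initial guess, linearization or trust region. Unless NP = coNP, the lower bound $J^*\ge11$ does not always have a certificate that can be checked in polynomial time.

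The construction also gives a conclusion that needs no complexity assumption.

**Corollary 2:** Fix a model type and $\tau>0$. For each even $n\ge100$ there is a model of description length polynomial in $n$, with $|\nabla U-g_0|\le\tau$ on $\mathcal B$, that has the following properties. The throttle histories of the landings of P1 with $J\le11$ form a set with at least $\binom{n}{n/2}$ connected components in the maximum norm. Every such landing has $n+2$ intervals of mean thrust above 78 N, separated by intervals of mean thrust below 22 N.

**Proof:** Take all items equal to $z_0$ and take $z=nz_0/2$. There are $\binom{n}{n/2}$ solution patterns, and any two are at least $\ell$ apart. By Proposition 2(i), each is within $\xi$ of the history of a landing with $J<11$. By the proof of Theorem 1, the history of every landing with $J\le11$ is within $\lambda/100\le\ell/100$ of one of them. Both statements follow. ∎

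This set of landings is therefore not a continuous image of any convex set. The maximum-minimum-maximum thrust structure can also fail by arbitrarily many pulses, in the field of positive masses, however close that field is to uniform.

The results have definite limits. The gap $\beta$ is exponentially small, and in these examples it is easy to land with nearly minimal fuel. The initial state is singular for the uniform field. The bodies are artificial: they grow with the instance, and the polyhedra have very thin parts. The spherical harmonic coefficients are not claimed to come from a physical body. The theorems say nothing against the performance reported in Reference 2 for a fixed 2×2 model.

## CONCLUSION

Newtonian gravity alone makes exact fuel optimal powered descent NP-hard. This holds for a fixed vehicle and fixed boundary conditions, for three standard gravity representations, and for fields arbitrarily close to uniform near the site. It persists in a transcription that would be a cone program if the field were uniform. Although the fuel differences are very small, they decide between trajectories more than 100 m apart. Unless P = NP, a polynomial time guarantee for asteroid descent must restrict the gravity models or the initial states, or else accept a fuel tolerance in place of the optimal trajectory.
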